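\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newenvironment{pf}{\par\noindent\textbf{Proof}\quad}{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{Optimal Sensing Matrices from the\\ Shortest Pair of Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the design of real $2\times N$ matrices with unit columns whose worst submatrix of $K=3$ columns is as well conditioned as possible. Achanta, Dasgupta and Xu found an optimal matrix for every $N\ge3$, using a long perturbation analysis when $N$ is odd. We give a short direct proof of their theorem. The two adjacent angular gaps with the smallest sum satisfy one linear inequality, and concavity of $\log\cos$ turns this inequality into the sharp bound. A single argument covers all $N\ge5$, even or odd. It also shows that the optimal design is unique, which had been stated only for even $N\ge6$.
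\end{abstract}

\section{Introduction}

Suppose that a signal $x\in\mathbb R^M$ is observed by $N$ sensors, the $i$-th of which reports a noisy value of $a_i^Tx$ for a unit vector $a_i$. Because of failures or a limited energy budget, only a set $S$ of $K$ sensors reports, and the designer does not know $S$ in advance. Let $A=[a_1,\dots,a_N]$, and let $A_S$ consist of the columns indexed by $S$. Least squares estimation can amplify the noise by the factor $1/\sigma_{\min}(A_S)$. When $M=2$, the two squared singular values add up to $K$, so making this factor small for every $S$ amounts to solving
\[
\min_{A}\ \max_{|S|=K}\ \kappa(A_S),\qquad
\kappa(A_S)=\frac{\sigma_{\max}(A_S)}{\sigma_{\min}(A_S)}.
\]

We take $M=2$ and $K=3$, and write $a_i=(\cos\theta_i,\sin\theta_i)^T$. Two designs are regarded as the same if they differ by a common rotation, a permutation of the columns, and sign changes of columns. Put
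\[
m=\lceil N/2\rceil,\qquad \delta=\pi/m,\qquad u=\pi/N .
\]
The \emph{uniform design} is $\theta_i=(i-1)u$, and the \emph{doubled design} is $\theta_i=(i-1)\delta \bmod \pi$, for $1\le i\le N$. The doubled design uses each of $m$ equally spaced lines twice, except that one line is used once when $N$ is odd.

Achanta, Dasgupta and Xu \cite{ADX} showed that the uniform design is optimal for $N=3$ and $5$, and that the doubled design is optimal for all other $N\ge4$. They also proved uniqueness for even $N\ge6$ and gave a family of optimal designs for $N=4$. Theorems \ref{thm:main} and \ref{thm:small} below contain all these statements.

For even $N$, the proof in \cite{ADX} finds three columns in a short arc by averaging. Ambrus and Gonz\'alez Merino \cite[Sec.~4]{AG} use a similar step for a related problem on signed sums, where it is sharp under a divisibility condition. For odd $N$, this averaging bound is not sharp. The proof in \cite{ADX} then treats $N=5$, $N=7$ and $N\ge9$ in turn, and uses fifteen lemmas to show that the gaps of an optimal design alternate between two values. This is the only earlier proof known to us; the conference version \cite{AXD} states the optimality theorems without proof.

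We keep from \cite{ADX} the description by angular gaps and the idea of testing three consecutive columns. The new step is inequality \eqref{eq:key}. Its equality form appears at the end of the analysis in \cite{ADX}, as a property of optimal designs. As an inequality it holds for \emph{every} design, provided that the right pair of gaps is chosen, and this removes the need for any perturbation argument.

\section{The Condition Number for $M=2$, $K=3$}

Since signs do not matter, we view the angles $\theta_i$ as points on a circle of circumference $\pi$. Three of them cut the circle into three arcs, possibly of length zero. Let $\alpha$ and $\beta$ be any two of these arcs, and define the \emph{cost} of the triple by
\[
f(\alpha,\beta)=\cos\alpha\,\cos\beta\,\cos(\alpha+\beta).
\]
This is the product of the three pairwise inner products of the columns, so it does not depend on the choice of arcs.

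The matrix $A_SA_S^T$ has trace $3$. By the Cauchy--Binet formula, its determinant is
\begin{align*}
&\sin^2\alpha+\sin^2\beta+\sin^2(\alpha+\beta)\\
&\quad=2-\cos(\alpha+\beta)\bigl[\cos(\alpha-\beta)+\cos(\alpha+\beta)\bigr]\\
&\quad=2-2f(\alpha,\beta).
\end{align*}
Its eigenvalues are therefore $\frac12\bigl(3\pm\sqrt{1+8f}\bigr)$, and $\kappa(A_S)$ is a strictly increasing function of $f$. Define the cost of a design to be the largest cost of its triples. The optimal designs are exactly those of least cost.

The $N$ points of a design cut the circle into $N$ \emph{gaps}, which are nonnegative and add up to $\pi$. Two cyclically adjacent gaps form a \emph{pair}; they are two of the arcs of a triple of consecutive points. A pair is \emph{shortest} if no pair has a smaller sum.

\section{$K=3$, $N\ge5$}

The answer is governed by the two numbers
\[
p=f(\delta,0)=\cos^2\delta,\qquad q=f(u,u)=\cos^2u\,\cos2u .
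\]
For $N\ge5$ we have $0<\delta\le2u<\pi/2$, so $0<p,q<1$.

\begin{theorem}\label{thm:main}
For $K=3$ and $N\ge5$, the least cost of a design is $\min\{p,q\}$. It is attained only by the uniform design when $N=5$, and only by the doubled design when $N\ge6$.
\end{theorem}

\begin{pf}
\emph{(Lower bound)}
Take any design and any shortest pair $\alpha\ge\beta$. If $N$ is even, split the gaps into $N/2$ disjoint pairs. If $N$ is odd, set aside the gap $\alpha$ and split the remaining gaps into $(N-1)/2$ disjoint pairs. Every pair has sum at least $\alpha+\beta$, so in both cases
\begin{equation}\label{eq:key}
m\alpha+(N-m)\beta\le\pi .
\end{equation}

This says that $(\alpha,\beta)$ lies in the triangle with vertices $(0,0)$, $(\delta,0)$ and $(u,u)$. Indeed,
\[
(\alpha,\beta)=s\,(\delta,0)+t\,(u,u)
\]
with $s=m(\alpha-\beta)/\pi\ge0$ and $t=N\beta/\pi\ge0$, and \eqref{eq:key} reads $s+t\le1$. On this triangle the three angles in $f$ lie in $[0,\pi/2)$, where $\log\cos$ is concave. Hence $\log f$ is concave there. Since $f(0,0)=1$, Jensen's inequality gives
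\begin{equation}\label{eq:chain}
f(\alpha,\beta)\ge p^sq^t\ge(\min\{p,q\})^{s+t}\ge\min\{p,q\}.
\end{equation}

\emph{(Achievability)}
Let $\alpha\ge\beta$ now be the two smallest arcs of an arbitrary triple. Both are at most $\pi/2$, so $\cos\alpha$ and $\cos\beta$ are nonnegative and $\alpha+\beta\le\pi$. In the doubled design the arcs are multiples of $\delta$ and no three points coincide. Thus $\alpha\ge\delta$, and
\[
f(\alpha,\beta)\le\cos\alpha\,\cos\beta\,\cos\delta\le p .
\]
In the uniform design $\alpha,\beta\ge u$, and
\[
f(\alpha,\beta)\le\cos\alpha\,\cos\beta\,\cos2u\le q .
\]
So the least cost is $\min\{p,q\}$.

\emph{(Comparison of $p$ and $q$)}
We check that $q<p$ for $N=5$ and that $p<q$ for $N\ge6$. With $c=\cos2u$ we have $q=c(1+c)/2$, and the first three cases are as follows.
\[
\begin{array}{c|ccc}
N& c & q & p\\ \hline
5& 0.309\ldots & 0.202\ldots & 1/4\\
6& 1/2 & 3/8 & 1/4\\
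7& 0.623\ldots & 0.506\ldots & 1/2
\end{array}
\]
For $N\ge8$ we have $0\le2u-\delta\le 2u/(N+1)<u/4$ and $2u+\delta\le4u\le\pi/2$. Using $u<\tan u$, we get
\begin{align*}
p-\cos^22u&=\sin(2u-\delta)\,\sin(2u+\delta)\\
&<\tfrac14\tan u\,\sin4u\\
&=\sin^2u\,\cos2u=q-\cos^22u .
\end{align*}

\emph{(Uniqueness)}
In an optimal design, every shortest pair gives equality throughout \eqref{eq:chain}. Since $p$ and $q$ are distinct and lie in $(0,1)$, this forces $(s,t)=(0,1)$ when $N=5$, and $(s,t)=(1,0)$ when $N\ge6$. So every shortest pair is $(u,u)$ in the first case and $(\delta,0)$ in the second. Moreover, $s+t=1$ means equality in \eqref{eq:key}, so all the pairs used to derive \eqref{eq:key} are shortest. Thus every gap belongs to a shortest pair.

For $N=5$, all gaps therefore equal $u$, and the design is uniform. For $N\ge6$, all gaps equal $0$ or $\delta$, so after a rotation every point is at one of the $m$ multiples of $\delta$. No position is used three times, because every pair has sum at least $\delta$. As $N$ is $2m$ or $2m-1$, this is the doubled design.
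\end{pf}

\section{$K=3$, $N=3$ or $4$}

In the two remaining cases $f$ is not positive on the whole triangle, but the answer can be read off directly.

\begin{theorem}\label{thm:small}
Let $K=3$. For $N=3$, the uniform design is optimal. For $N=4$, a design is optimal if and only if its columns can be split into two orthonormal bases.
\end{theorem}

\begin{pf}
For $N=3$ we have $f(\pi/3,\pi/3)=-1/8$. The two eigenvalues are then equal, so $\kappa=1$, which is the least possible value.

For $N=4$, each pair of gaps and its complementary pair add up to $\pi$. If some pair has sum less than $\pi/2$, its triple has positive cost. Otherwise every pair has sum $\pi/2$, so the columns form two orthonormal bases. For any two orthonormal bases, each triple contains two orthogonal columns and has cost $0$. Hence these designs, and no others, are optimal.
\end{pf}

\section{Conclusion and Future Work}

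The optimal designs of \cite{ADX} can be certified by a single triple, namely three consecutive columns spanning the shortest arc. For $N\ge5$, its two gaps lie in a triangle on which the cost is log-concave, and the two nonzero vertices of this triangle correspond to the doubled and the uniform design. This explains why only these two designs occur, and it gives uniqueness for odd as well as even $N$. The argument relies on the product formula for the cost of three columns. It would be interesting to find a substitute for that formula when $K\ge4$ or $M\ge3$.

\end{document}
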